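\documentclass[aps,pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}
\title{{\bf Absence of a Steady State in the Fair Three-Group Evolutionary Minority Game with Uniform Switching}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask what becomes of the gap in the wealth distribution of the three-group evolutionary minority game (EMG) when the reward equals the fine. We allow any odd number $N\ge3$ of agents and any switching threshold. The agents start with zero wealth and draw each new strategy uniformly from the three available. We prove that this game has no steady state. Apart from one agent, the extreme groups are separated from the threshold by gaps of order $\sqrt t$, and the rescaled gaps converge to the distances of a doubly perturbed Brownian motion from its running maximum and minimum. The market becomes perfectly efficient: the two rooms differ by exactly one agent in all but $O(\sqrt{t\log t})$ of the first $t$ rounds. The time-averaged number of cautious agents tends to $1/3$, whatever the size of the population.
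\end{abstract}

\maketitle

\section{Introduction}

Populations that compete for a scarce resource create the environment to which they adapt. Theories of such systems usually suppose that this feedback settles into a steady state, and then calculate the distribution of strategies in that state. When the agents can accumulate unlimited wealth, the existence of a steady state is itself a question.

The Minority Game of Challet and Zhang \cite{challet} is the standard model of this competition. In its evolutionary version (EMG), Johnson and coworkers observed segregation into two opposing groups \cite{johnson}. Approximate theories were given in Refs.~\cite{dhulst,lo}, and Hod and Nakar found that cautious agents can prevail when the reward-to-fine ratio $R$ is less than one \cite{hod}. Segregation in the original EMG is only partial. Metzler and Horn report a mean squared attendance difference of about $0.31N$ for $N$ agents at large thresholds, and they reduce it by letting the agents imitate each other \cite{metzler}.

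Chen, Wang and Yuan explained the transition to cautious behavior with a model having two extreme groups and one cautious group \cite{chen}. They then identified a feature special to that model: a gap $\Delta$ between the lowest wealth in an extreme group and the switching threshold $d$ \cite{chen3}. Their calculation for $R<1$ assumes a constant supply of newcomers from the cautious group, so that $\Delta\le|d|$. As $R\to1$ their gap distribution tends to the triangular law $2(|d|-\Delta)/d^2$.

In this paper we ask whether the gap has a steady distribution in the fair game, $R=1$. For uniform switching, every odd $N\ge3$ and every $d$, we prove that it does not. The cautious group is depleted, the gap grows diffusively, and we determine its limit law up to one constant. The proof concerns the finite system and uses no adiabatic or Gaussian approximation. We know of no earlier rigorous description of the long-time behavior of this model.

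Two earlier ideas are close to ours. Ref.~\cite{chen} points out that a cautious agent facing one agent of each extreme type always loses. Jacka, Warren and Windridge showed that running only the middle one of three diffusions produces a doubly perturbed process \cite{jacka}. Without cautious agents, the game would be a lattice version of their scheme with $N$ particles. The cautious agents add a force that tends to close the gap, and our main task is to show that this force is never strong enough.

\section{Phenomenology of the Fair Three-Group Game}

There are $N=2k+1\ge3$ agents. Each follows a common prediction with probability $p=1$, $1/2$ or $0$. We call these types $+$, cautious and $-$, write $s_i=1,0,-1$ for them, and denote the group sizes by $N_+,N_m,N_-$. The prediction has no effect on the wealth \cite{burgos}, so we record only the action $a_i=\pm1$ of following or opposing it. An extreme agent plays $a_i=s_i$, and a cautious agent tosses a fair coin. Let $A=\sum_ia_i$ and $\sigma=\mathrm{sgn}\,A$. Since $R=1$, the wealth of agent $i$ changes by $-a_i\sigma$.

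An agent whose wealth falls below $d<0$ is \emph{bankrupt}. Its wealth is reset to zero and its type is drawn uniformly from the three types, independently of everything else. This is the three-valued form of the random redistribution rule of Ref.~\cite{chen}. Initially the types are arbitrary and all wealths are zero.

Put $D=\lfloor|d|\rfloor+1$. The \emph{reserve} $u_i$ is the wealth plus $D$, so that bankruptcy occurs at $u_i=0$ and resets $u_i$ to $D$. Let $S_t$ be the sum of $\sigma$ over the first $t$ rounds. For any path $x$ we write $\overline x$ and $\underline x$ for its running maximum and minimum. Let $\Delta_\pm(t)$ be the $k$-th largest reserve in group $\pm$, or zero if that group has fewer than $k$ members.

\head{Theorem.} {\it In the game just described, for every odd $N\ge3$ and every $d<0$, the following hold.

(a) The largest wealth tends to infinity almost surely. There is no stationary distribution on the states that the game can reach.

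(b) Almost surely, $|A|=1$ in all but $O(\sqrt{t\log t})$ of the first $t$ rounds. Each of the compositions $(N_+,N_m,N_-)=(k+1,0,k)$, $(k,1,k)$, $(k,0,k+1)$ has limiting frequency $1/3$. The number of bankruptcies per round tends to $1/D$.

(c) Let $\kappa=(2D+1)/3$. There is a constant $\theta=\theta(N,D)\ge k$ such that, as $T\to\infty$,
\begin{equation}
\frac{(S,\Delta_+,\Delta_-)(\lfloor T\tau\rfloor)}{\sqrt{\kappa T}}\ \Longrightarrow\ (X,\ \overline X-X,\ X-\underline X)(\tau),\qquad 0\le\tau\le1,
\end{equation}
in law for the uniform topology. Here $W$ is a standard Brownian motion and $X$ is the solution of
\begin{equation}\label{dpbm}
X=W-\theta\,(\overline X+\underline X).
\end{equation}
Both limiting gaps are almost surely positive at $\tau=1$.}
\medskip

The solution of Eq.~(\ref{dpbm}) is called doubly perturbed Brownian motion \cite{davis,carmona}. When an extreme group has exactly $k$ members, which happens in two thirds of the rounds, its gap in the sense of Ref.~\cite{chen3} differs from $\Delta_\pm$ by at most one.

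The mechanism is as follows. An agent of type $+$ goes bankrupt when $S$ rises to the fixed level $S+u_i$, and one of type $-$ when $S$ falls to $S-u_i$. Suppose that $k$ levels lie far above $S$ and $k$ far below. Then the remaining agent decides every round, loses every round, and moves $S$ like a random walker. When $S$ reaches one of the two clusters of levels, it sets off a burst of bankruptcies. We show that these bursts keep the cluster together and move it outward on average.

We shall repeatedly use one elementary fact:
\begin{equation}\label{fact}
\text{at most $k$ agents of each extreme type have reserve above $D$.}
\end{equation}
Indeed, among any $k+1$ agents of the same extreme type, the latest to acquire that type has lost every round since.

\section{Description of the One-Sided Game}

While $k$ agents of type $-$ stay solvent, the other $k+1$ agents play a simpler game. We define it for any number $n\ge1$ of agents and call it $H_n$. Its rules are those above, except that $\sigma=+1$ if all $n$ agents play $+1$, and $\sigma=-1$ otherwise.

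In $H_n$ an agent of type $-$ always loses, and we consider only states in which its reserve is at most $D$. For even $D$ we also require all reserves to have the same parity, as they do in the full game. Both conditions are preserved in time.

The \emph{height} of agent $i$ is $S+u_i$. It is unchanged when the agent plays $+1$, and it falls by $2$ when the agent plays $-1$. Let $Z$ be the largest height among the agents of type $+$.

A state of $H_n$ is \emph{calm} if at most one agent is not of type $+$, and that agent has reserve at most $D$. A state of the full game is calm if $N_\pm\ge k$ and the cautious agent, if there is one, has reserve at most $D$. All other states are \emph{busy}. A round is calm or busy according to the state from which it starts.

\head{Lemma 1.} {\it (i) There is a constant $u_0$ such that, in the full game, almost surely there are infinitely many times at which all cautious reserves are at most $u_0$.

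(ii) In $H_n$ the time needed to reach a calm state has an exponential tail, with constants depending only on $n$, $D$ and the largest initial reserve.}

\head{Proof.} Call an agent pivotal in a round if its own action decides $\sigma$. A pivotal agent loses. A cautious agent that is not pivotal wins with probability $1/2$.

A cautious agent with reserve above $D+1$ is pivotal in one of the next $D+1$ rounds with probability bounded below. To see this in $H_n$, let all draws give type $+$. After $D$ rounds no type $-$ is left, and all the other agents can play $+1$. In the full game, let all draws give the cautious type. By (\ref{fact}), $N_\pm\le k$ within $D$ rounds, and then the other agents can tie.

Over such a block the agent's reserve thus has a bounded change with uniformly negative mean. Any other cautious agent ends the block with reserve at most $2D+2$. Hence, for small $\lambda>0$, the sum $F=\sum_{\rm cautious}e^{\lambda u_i}$ satisfies
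$$\E[F_{t+D+1}\mid\text{past}]\le(1-c)F_t+C$$
with $c>0$. The time needed to reach $F\le2C/c$ therefore has an exponential tail, and (i) follows. For (ii), a state with bounded cautious reserves becomes calm in a bounded number of rounds if all cautious agents play $-1$ and all draws give type $+$. This has probability bounded below, and the attempt can be repeated. \done

In a calm state with $n\ge2$, define the \emph{barrier} $B$ as the $(n-1)$-th largest height among the agents of type $+$. These heights exceed $S$ and stay fixed until $S$ reaches them. It follows that
\begin{equation}\label{barrier}
\begin{gathered}
\text{$B$ does not decrease during a run of calm times,}\\
\text{and $B\ge S_t$ during a run that follows a busy time $t$.}
\end{gathered}
\end{equation}

In the full game, visits to one cluster are interrupted by visits to the other. We allow for this as follows. Let $\ell\ge2D$. An \emph{$\ell$-edit} may be made once between two rounds, provided that $n-1$ agents of type $+$ have reserves above $\ell$ and the remaining agent has reserve at most $D$. The edit may change the type and reserve of the remaining agent, keeping that reserve at most $D$, and it may raise $S$ by one. It leaves the other heights fixed and respects the parity rule. Alternatively, it may stop the game for good. Edits can depend on anything except future coins and draws.

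We call a random variable $Y$ \emph{light} if $\P(Y>y)\le Ce^{-cy}$ for all $y\ge0$, where $c,C>0$ depend only on $n$ and $D$. In particular the constants do not depend on the edits, or on the initial state within the class considered. Let $b_t$ be the number of busy times up to $t$.

\head{Proposition 2.} {\it For each $n\ge1$ there are constants $\ell_n$ and $C_n$ with the following property. Start $H_n$ in a calm state with barrier $B$, and allow $\ell$-edits with $\ell\ge\ell_n$. Then
\begin{equation}\label{light}
\sup_{t\ \rm busy}(B-S_t)\qquad\text{and}\qquad \sup_t\big[b_t-C_n(\overline S_t-B)_+\big]
\end{equation}
are light. Without edits, $\overline S_t\to\infty$ almost surely.}
\medskip

For $n=1$ there are no busy times, so the value of $B$ is immaterial. Without edits, the values of $S$ at bankruptcies form a symmetric random walk. The proposition thus holds for $n=1$, and we proceed by induction.

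A \emph{renewal} is a round in which all $n$ agents go bankrupt and at least one of them has type $+$. A \emph{cycle} runs from one renewal to the next. For a stretch of the game that starts at position $S_0$ and ends at the next renewal, let $\eta$ be the displacement of $S$, with $\eta=0$ if the stretch never ends. The \emph{size} of the stretch is
$$\xi=\#\{\text{busy times}\}+\sup_t(S_t-S_0)+\sup_{t\ \rm busy}(S_0-S_t)_++|\eta|.$$

\head{Lemma 3.} {\it Let $n\ge2$, and assume Proposition 2 for $n-1$. Start $H_n$ with all reserves at most $D$. For all sufficiently large $\ell$, the stretch up to the next renewal has light size. Without edits it ends almost surely.}

\head{Proof.} We first describe a reduction to $n-1$ agents. In a calm state, tag an agent of type $+$ with the largest height $Z$, and keep this value of $Z$ fixed. Until $S$ reaches $Z$, all heights are below $Z+D$. So if the tagged agent has reserve at most $D$, the others have reserves below $2D\le\ell$, and the tagged agent is never the one edited. Until $S$ reaches $Z$, the other agents therefore play an $\ell$-edited $H_{n-1}$ from a calm state. It has the same busy times and, if $n\ge3$, the same initial barrier. When $S$ reaches $Z$, all reserves are at most $D$.

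Next, a renewal can be reached from every state. Let all draws be cautious and all cautious agents play $+1$. The agents of type $-$ disappear, and then those of type $+$ do. From now on, if everyone plays $-1$, everyone loses. If exactly one agent plays $+1$, its reserve shifts by $2$ modulo $D$ relative to the others. By the parity rule, such shifts can make all reserves congruent modulo $D$. Repeated common losses then bankrupt everyone at once. If all now draw type $+$, a renewal follows $D$ rounds later. There are finitely many states with all reserves at most $D$. Hence from each of them a renewal occurs within some fixed number $L_0$ of rounds, with probability bounded below. We take $\ell\ge\max(\ell_{n-1},D+L_0)$, so that no edit can interfere with these rounds.

Divide the stretch into stages. In each stage we play $L_0$ rounds, wait for a calm state, and then wait until $S$ reaches the value that $Z$ has in that state. Every stage starts with all reserves at most $D$, so the number of stages has a geometric tail. The first two parts of a stage last a light time $T'$ by Lemma 1, and afterwards $S<B\le Z\le S+D+T'$. By the reduction and (\ref{light}) for $n-1$, each stage contributes a conditionally light amount to $\xi$. Without edits each stage ends almost surely. Finally, a sum of conditionally light variables is light if the number of terms has a geometric tail. \done

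\head{Lemma 4.} {\it Let $n\ge2$. If an unedited cycle of $H_n$ ends almost surely and has integrable size, then its mean displacement $v=\E\eta$ is strictly positive.}
\medskip

This is the central estimate, and we prove it in the next section.

\head{Proof of Proposition 2.} Until $S$ reaches the initial value of $Z$, the reduction and the induction hypothesis give both bounds. Let $(\xi_0,\eta_0)$ describe the stretch from that time to the next renewal, and let $(\xi_j,\eta_j)$, $j\ge1$, describe the subsequent cycles. If the sequence terminates, extend it by independent unedited cycles. By Lemma 3, each $\xi_j$ is light conditionally on the past.

Couple an edited cycle to an unedited one by using the same coins and draws. They agree unless some reserve exceeds $\ell$ during the unedited cycle, and the probability of this tends to zero as $\ell\to\infty$. By Lemma 4 and the Cauchy--Schwarz inequality, we can choose $\ell_n$ so that $\E[\eta_j\mid\text{past}]\ge v/2$ for $j\ge1$.

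Choose $C_n\ge\max(1,C_{n-1})$ so large that $\xi_j-C_n\eta_j$ has conditional mean at most $-1$ for $j\ge1$. For small $\lambda>0$, the conditional mean of $e^{\lambda(\xi_j-C_n\eta_j)}$ is then bounded by a constant less than one. Summing exponential moments over $j$ shows that
$$\sup_j\Big[\sum_{i<j}(\xi_i-C_n\eta_i)+C_n\xi_j\Big]$$
is light. Stretch $j$ starts at position $Z+\sum_{i<j}\eta_i$, and $Z\ge B$, so both bounds in (\ref{light}) follow. Without edits the cycles are independent and identically distributed with $v>0$, and thus $\overline S_t\to\infty$. \done

\section{Outward Drift of an Extreme Group}

We now prove Lemma 4. There are no edits in this section. We construct a quantity $\Phi$, observed at a sequence of stopping times that includes the renewals, with three properties. At renewals it equals $S/D$ plus a fixed constant. It never exceeds $\overline S/D+2$. It is a submartingale, and with positive probability one of its steps in the cycle has strictly positive conditional mean. Since $\overline S$ is integrable over a cycle, Fatou's lemma then gives $v>0$.

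\subsection{Two estimates}

The group can lose ground while no agent has type $+$. We call such a stretch an \emph{empty period}. Write the cautious reserves as $x_1D\ge x_2D\ge\cdots$. Let $\alpha D$ be the largest reserve of an agent of type $-$, with $\alpha=0$ if there is none. Agents waiting for a new type are not counted. Define
\begin{equation}
G=1+\sum_i2^{i-1}x_i,\qquad G_+=\sum_i2^{i-1}(x_i-1)_+,\qquad \mu=\frac{2^{n-1}-1}{2^n-1}<\frac12 .
\end{equation}
The decreasing order minimizes the sum in $G$ over all orderings, so $G$ is a concave function of the reserves. Removing an agent with $x=0$ does not change $G$. Inserting an agent with $x=1$ changes $G$ into $2G-G_+$.

Make the draws one at a time. Our first estimate is that during an empty period
\begin{equation}\label{U}
U=S/D-\alpha-\mu G\quad\text{is a submartingale,}
\end{equation}
if we give it the final value $S/D+1-\mu G_+=Z/D-\mu G_+$ when a type $+$ is drawn. There are three kinds of steps.

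\begin{itemize}
\item In a round with an agent of type $-$, both $S/D$ and $\alpha$ fall by $1/D$. The changes of the cautious reserves have mean zero, so $G$ does not increase in mean.
\item In a round with $n$ cautious agents, $S$ falls by $1-2^{1-n}$ in mean, and each reserve falls by $2^{1-n}$ in mean. By concavity, $\mu G$ falls in mean by at least $\mu(2^n-1)2^{1-n}/D=(1-2^{1-n})/D$.
\item At a draw, the types $+$, $-$ and cautious give $U-S/D$ the values $1-\mu G_+$, $-1-\mu G$ and $-\alpha-\mu(2G-G_+)$. Their mean is $-\alpha/3-\mu G$.
\end{itemize}

Optional stopping applies by Lemma 1(ii). In the third step the part proportional to $\mu$ is exactly preserved in mean. Suppose now that $m$ agents draw together, starting from $\alpha=0$. The other part of $U-S/D$ becomes $1$ if some $+$ is drawn, $-1$ if some $-$ but no $+$ is drawn, and $0$ otherwise. These draws therefore raise $U$ in mean by
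\begin{equation}\label{beta}
\beta_m=1-\frac{2^{m+1}-1}{3^m}.
\end{equation}
We have $\beta_1=0$, $\beta_2=2/9$, $\beta_3=4/9$, and $\beta_m>1/2$ for $m\ge4$.

After an empty period, $Z$ does not decrease until $S$ reaches it. We call that round a \emph{clearing}, and we observe it before the new types are drawn. All agents of type $+$ are then bankrupt. There is no agent of type $-$, because $\sigma=+1$. Any \emph{survivors} are thus cautious, and a renewal is a clearing without survivors.

Our second estimate concerns a cautious agent with reserve $u$ at a time when $Z-S=r\ge1$:
\begin{equation}\label{survive}
\P(\text{it stays solvent through the next clearing})\le\frac{(u-r)_+}{u},
\end{equation}
and if it does, its reserve at the clearing is at most $u-r$.

The last assertion holds because its height cannot increase. To survive, the agent must keep its height above $Z$, so it must play $-1$ fewer than $(u-r)/2$ times. Since $\sigma\le a_i$, the sum of its own actions must also reach $r$. That sum must therefore reach $r$ within $u-1$ steps. By the reflection principle, the maximum of a simple random walk of $u-1$ steps has a nonincreasing probability mass function on $\{0,\dots,u-1\}$. It is thus stochastically smaller than a uniform variable on that set, which proves (\ref{survive}).

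\subsection{Three or more agents}

Let $n\ge3$. At a clearing with $m$ bankrupt agents put
$$\Phi=S/D+\beta_m-\mu G .$$
By (\ref{U}) and (\ref{beta}), the mean of $Z/D-\mu G_+$ at the end of the ensuing empty period is at least $\Phi$. It remains to compare this quantity with the value $\Phi'$ at the next clearing, which takes place at some position $Z'$.

We list the \emph{candidates} for survival. First come the cautious agents with $x_i>1$ at the end of the empty period, richest first. Then come, in order of appearance, the later cautious draws made when $Z-S<D$ and not accompanied by a simultaneous draw of type $+$. A candidacy ends at bankruptcy. Every survivor is a candidate, because every other cautious agent has height at most $Z$. To a survivor with final reserve $wD$, and with rank $\rho$ among the survivors in this list, assign the charge
$$\mu\Big(\frac1{n-1}+2^{\rho-1}w\Big).$$

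Since $\mu/(n-1)\le3/14<2/9$ and $\mu<1/2$, we have $\beta_m\ge\mu(m-1)/(n-1)$ for $1\le m\le n$, and $\delta=\beta_n-\mu>0$. With $n-m$ survivors, this gives $\mu-\beta_m\le\mu(n-m)/(n-1)$. Also $G\le1+\sum2^{\rho-1}w$ at the clearing. Hence
\begin{equation}\label{charges}
\Phi'\ge Z'/D-(\text{total charge})+\delta\,\mathbf 1\{\text{renewal}\}.
\end{equation}

The $i$-th candidate of the first kind has $\rho\le i$ and $w\le h$, where $h=x_i-1$. By (\ref{survive}) it survives with probability at most $h/(1+h)$. Its mean charge is therefore at most $\mu2^{i-1}h$. Together these candidates cost at most $\mu G_+$.

Consider a candidate of the second kind, drawn when $Z-S=r<D$, and put $h=1-r/D$. It has $w\le h$ and survives with probability at most $h$. We claim that
\begin{equation}\label{rank}
\E\big[(2^{\rho-1}-1)\,\mathbf 1\{\text{it survives}\}\big]\le 3/4 .
\end{equation}
Let $J$ count the current candidates up to and including this one in the list. Then $J$ never increases, and $\rho\le J$. Only times with $J\ge2$ matter, and at such times an upward step has probability at most $2^{-J}\le1/4$. Put $f(r)=\frac34\,3^{1-r}$. For $r\ge2$ we have $\frac14f(r-1)+\frac34f(r+1)=f(r)$. For $r=1$ we have $2^{-J}(2^{J-1}-1)+f(2)\le f(1)$. A rise of $Z$ only lowers $f(Z-S)$. So $f(Z-S)$ is a supermartingale if we set it to zero when $J=1$ or the candidacy ends, and to $2^{\rho-1}-1$ upon survival. This proves (\ref{rank}).

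The mean charge of this candidate is consequently at most
$$\mu\Big(\frac1{n-1}+\frac74\Big)h\le h .$$
Indeed, the coefficient of $h$ on the left is $27/28$ for $n=3$, $35/36$ for $n=4$, and less than $\frac12\cdot2$ for $n\ge5$.

Suppose that $\nu$ agents draw together when $Z-S=r<D$. The mean number of candidates they produce is $\nu\cdot\frac13(\frac23)^{\nu-1}$. This equals the probability that exactly one of them draws type $+$. Whenever some $+$ is drawn, $Z/D$ rises by $h$. The mean charge of all candidates of the second kind is therefore at most the mean rise of $Z/D$ before the clearing.

Inserting both bounds in (\ref{charges}) gives $\E\Phi'\ge\Phi+\delta\,\P(\text{renewal})$, conditionally on the previous clearing. This proves Lemma 4 for $n\ge3$.

\subsection{Two agents, $D\ge3$}

For $n=2$ we have $\mu=1/3>\beta_2$, and the preceding argument fails. We make up the deficit by using the fact that a simultaneous bankruptcy requires two heights to coincide exactly.

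Let $q=(3-\sqrt5)/2$. Put $g(r)=q^{|r|/D}$ if $D$ divides $r$, and $g(r)=0$ otherwise. Then $3g(r)-g(r-D)-g(r+D)=\sqrt5\,\mathbf 1\{r=0\}$. The even function
$$V(r)=g(r-2)+g(r+2)-g(r)$$
has $V(0)=-1$ and $V(2D)=-q^2$, and it is nonnegative off the multiples of $D$. Moreover
\begin{eqnarray}
&&V(r)+V(r+2)=g(r-2)+g(r+4)\ge0,\label{pair}\\
&&3V(r)-V(r-D)-V(r+D)=\sqrt5\,\mathbf 1\{r=2\}\qquad(r\ge1).\label{green}
\end{eqnarray}
Let $\omega=2/(9\sqrt5)$. At each bankruptcy, before the draws, define
$$\Phi=\begin{cases}
S/D-\omega&\text{if both agents are bankrupt,}\\
Z/D+\omega V(r)&\text{if the solvent agent has type $+$ and reserve $r$,}\\
U&\text{otherwise.}
\end{cases}$$
In the first case $\Phi>U=S/D-1/3$.

Suppose that an agent of type $+$ with reserve $r$ faces a cautious agent with reserve $u$. Let $h=(u-r)_+/D$, and let $P$ be the probability in (\ref{survive}). Then the next value $\Phi'$ satisfies
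\begin{equation}\label{lone}
\E\Phi'\ge Z/D-P\,(1+h)/3 .
\end{equation}
To see this, note that the cautious agent loses every round. If $S$ reaches $Z$ in fewer than $u$ rounds, then $\Phi'=U\ge Z/D-(1+h)/3$. Otherwise its last coin chooses between two values $r'$ and $r'+2$ of $Z-S$, with $r'\ge0$. For each of them $\Phi'=Z/D+\omega V(Z-S)$, including when $Z-S=0$, and (\ref{pair}) applies.

We now check the three cases in the definition of $\Phi$.

{\it The solvent agent is not of type $+$.} By (\ref{U}), and since $\Phi\ge U$ in an empty period, it suffices to show that a draw of type $+$ gives $\E\Phi'\ge Z/D-G_+/3$. If the solvent agent is cautious, this follows from (\ref{lone}) with $h=G_+$ and $P\le h/(1+h)$. If it has type $-$, then $0<\alpha<1$. The next bankruptcy occurs at $Z-S=(1+\alpha)D$, where $V\ge0$.

{\it The solvent agent has type $+$ and reserve $r$.} Let $h=(1-r/D)_+$. The three draws give $\Phi'-Z/D$ the means $h+\omega V(r-D)$, $\omega V(r+D)$, and at least $-P(1+h)/3$. By (\ref{green}) we need
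$$h-P(1+h)/3\ge\tfrac29\,\mathbf 1\{r=2\}.$$
Since $P\le h$, the left side is at least $h(2-h)/3\ge0$. For $r=2$ and $D\ge4$ it is at least $1/4$. For $r=2$ and $D=3$ we have $h=1/3$ and $P=1/4$, and it equals $2/9$.

{\it Both agents are bankrupt.} Write $c$ for the cautious type. Using (\ref{U}) and (\ref{lone}), we obtain the following lower bounds on $\E\Phi'-S/D$.
$$\begin{array}{c|cccccc}
\text{types}&++&--&+-&+c&-c&cc\\ \hline
\text{probability}&1/9&1/9&2/9&2/9&2/9&1/9\\
\text{bound}&\ 1-\omega\ &\ -1-\omega\ &\ 1-\omega q^2\ &\ 1\ &\ -5/3\ &\ -4/3
\end{array}$$
Their mean is $-[\frac23+2\omega(1+q^2)]/9$. This equals $-\omega$, because $7-2q^2=3\sqrt5$. The bound for $cc$ is strict, since both agents may go bankrupt together and then $\Phi'>U$. This proves Lemma 4 for $n=2$ and $D\ge3$.

\subsection{Two agents, $D\le2$}

Here bankruptcies occur only at multiples of $D$ rounds after a renewal. At those times all reserves are multiples of $D$, and no agent of type $-$ is solvent.

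Put $\Phi=Z/D$ if some solvent agent has type $+$, and $\Phi=S/D-\alpha-\frac12\sum_ix_i$ otherwise. The second expression is preserved in mean by the rounds of an empty period. We again compare successive bankruptcies.

If the solvent agent has type $+$, its reserve is at least $D$, and $\Phi'=\Phi$. If both agents are bankrupt, then $\E\Phi'-S/D=(5-1-2\cdot\frac32-1)/9=0$. If the solvent agent is cautious with reserve $xD$, then $x\ge1$. The draws $+$, $-$ and cautious give $\E\Phi'-S/D$ the lower bounds
$$1-\frac{x-1}2,\qquad-1-\frac x2,\qquad-\frac{1+x}2,$$
whose mean is $-x/2$, as required. The first bound is strict for $x=2$, since survival is not certain. The case $x=2$ arises with positive probability from the types $-c$. The proof of Lemma 4, and hence of Proposition 2, is complete. \done

\section{Gap Distribution and Scaling Limit}

We return to the full game and prove the theorem.

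\subsection{The two groups separate}

Call a state \emph{$L$-separated} if $k$ agents of each extreme type have reserves above $L$ and the remaining agent has reserve at most $D$.

\head{Lemma 5.} {\it For every positive integer $L$, almost surely there are infinitely many $L$-separated times.}

\head{Proof.} By Lemma 1(i), it suffices to find a sequence of coins and draws of bounded length that leads from any state with cautious reserves at most $u_0$ to an $L$-separated state.

Fix $\Lambda\ge\max(D,u_0)$. Call the agents with initial reserves above $\Lambda$ distant, and suppose for now that they never go bankrupt. By (\ref{fact}) there are at most $k$ of each extreme type. Let all draws be cautious unless stated otherwise. Within $D$ rounds $N_\pm\le k$. The cautious agents can then steer $S$ in either direction by all playing the same action, and in doing so they all lose.

Steer up and then down until the only extreme agents left are the distant ones. Next steer up until every cautious agent has gone bankrupt, drawing type $-$ until $N_-=k$, and continue for $2L+D$ more rounds. Finally steer down for $L+D$ rounds, drawing type $+$ until $N_+=k$. These last draws are completed within $D$ rounds. All the new extreme agents end with reserves above $L$, and the one cautious agent ends with reserve at most $D$.

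This takes at most some number $T(\Lambda)$ of rounds. It produces an $L$-separated state in the actual game if all distant reserves exceed $T(\Lambda)+L$. Put $\Lambda_0=\max(D,u_0)$ and $\Lambda_{j+1}=\Lambda_j+T(\Lambda_j)+L$. One of the $N+1$ intervals $(\Lambda_j,\Lambda_{j+1}]$, $0\le j\le N$, contains no initial reserve, and we use that $\Lambda_j$. \done

Let $\ell=\ell_{k+1}$ and take $L>\ell+1$. Start a \emph{trial} at an $L$-separated time, and measure $S$ from its value at that time. The trial \emph{fails} at the first busy time with $|S|\le\ell+1$.

While $S\ge0$, the $k$ richest agents of type $-$ stay solvent and the other agents play $H_{k+1}$. We call this the upper game. Suppose that $S$ steps to $-1$ without failure. The state is then calm, and by (\ref{barrier}) there are $k$ agents of type $+$ with heights at least $\ell+2$. They stay solvent while $S\le-1$, and the other agents play the mirror image of $H_{k+1}$, the lower game. The same reasoning applies when $S$ returns to $0$, and it continues by induction over the crossings.

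At each crossing, the one agent outside the two rich sets has reserve at most $D$, by calmness or by (\ref{fact}). An excursion below zero therefore acts on the upper game as an $\ell$-edit, up to relabeling of the agents. If the excursion fails or never returns, the edit stops the upper game. The same holds with the two games exchanged. A game in which failure occurs may be continued without edits.

Failure requires a busy time in one of these games at distance at least $L-\ell$ from its initial barrier, on the side of the origin. By Proposition 2 we can fix $L$ so that this has probability at most $1/2$, whatever the starting state. After a failure, Lemma 5 provides a new trial. Almost surely, then, some trial never fails.

\subsection{A martingale decomposition}

Let $e_i=S+s_iu_i$ and $E_t=\sum_ie_i$. During a round, $e_i$ is constant for an extreme agent and changes by $\sigma$ for a cautious one. At a draw it jumps by $D$, $0$ or $-D$ with equal probabilities. Hence
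\begin{equation}
M_t=E_t-E_0-K_t,\qquad K_t=\sum_{\text{first $t$ rounds}}N_m\,\E[\sigma\mid\text{past}],
\end{equation}
is a martingale with bounded increments. Calm rounds contribute nothing to $K$. A busy round of the upper game contributes an amount in $[-N,0]$, because $\P(\sigma=+1)\le1/2$ there whenever $N_m\ge1$. Write the mean contribution of an unedited cycle of $H_{k+1}$ as $-\gamma v$. Then $\gamma\ge0$, and we define
\begin{equation}
\theta=k+\gamma .
\end{equation}

Consider the cycles of the upper game in a trial, and let $\zeta_j$ be the contribution of cycle $j$ to $K$. The variables $\xi_j,\eta_j,\zeta_j$ have bounded conditional second moments. Since $\E[\eta_j\mid\text{past}]\ge v/2$, the strong law for martingales shows that the starting positions of the cycles tend to infinity. Edits occur only at $S=-1$, so the conditional probability that cycle $j$ is edited tends to zero. The conditional means therefore converge to their unedited values, and the strong law gives, almost surely,
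$$\sum_{i\le j}\eta_i=vj+o(j),\qquad\sum_{i\le j}\zeta_i=-\gamma vj+o(j),\qquad\sum_{i\le j}\xi_i=O(j),\qquad\xi_j=o(j).$$

It follows that $\overline S=vj+o(j)$ during cycle $j$. No agent of type $+$ has height above $\overline S+D$. By (\ref{barrier}), at calm times and during excursions below zero the $k$ largest such heights are $\overline S+o(j)$. At busy times of the upper game, $S$ and all $k+1$ values $e_i$ in that game are $\overline S+o(j)$. If the upper game has only finitely many renewals, then $\overline S$, its number of busy times and its contribution to $K$ stay bounded. The mirror statements hold for the lower game.

We apply this to the successful trial and return to the original origin of $S$. Let $\Gamma_t=\overline S_t-\underline S_t$. Write $\epsilon_t$ for any term that is almost surely bounded by $\epsilon\Gamma_t+C_\epsilon$ for every $\epsilon>0$ and all $t$, with a finite random constant $C_\epsilon$. The time before the successful trial affects only this constant. We have shown that $b_t=O(1+\Gamma_t)$ and that
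\begin{eqnarray}
&&E_t=S_t+k(\overline S_t+\underline S_t)+\epsilon_t,\qquad K_t=-\gamma(\overline S_t+\underline S_t)+\epsilon_t,\nonumber\\
&&\Delta_+(t)=\overline S_t-S_t+\epsilon_t,\qquad\Delta_-(t)=S_t-\underline S_t+\epsilon_t .\label{gaps}
\end{eqnarray}
In particular,
\begin{equation}\label{main}
S_t+\theta(\overline S_t+\underline S_t)=M_t+\epsilon_t .
\end{equation}

\subsection{Passage to the limit}

The route from a relation such as (\ref{main}) to a perturbed Brownian motion is familiar from self-interacting random walks \cite{davis,huss}. Let $x$ be a continuous path starting at zero, and put $f=x+\theta(\overline x+\underline x)$. Then
\begin{equation}\label{sup}
(1+\theta)\overline x(t)=\sup_{s\le t}\,[f(s)-\theta\underline x(s)],\qquad
(1+\theta)\underline x(t)=\inf_{s\le t}\,[f(s)-\theta\overline x(s)].
\end{equation}
For given $f$, these equations define a contraction on pairs $(\overline x,\underline x)$, with ratio $\theta/(1+\theta)$. Thus every continuous $f$ with $f(0)=0$ comes from exactly one $x$ \cite{davis,carmona}. Subtracting the equations for two paths shows that a change of $f$ by at most $\epsilon$ in the uniform norm changes $\overline x$ and $\underline x$ by at most $\epsilon$. The map $f\mapsto x$ is therefore Lipschitz.

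Compare the linear interpolation of $S$ with the zero path. Equation (\ref{main}) gives
\begin{equation}\label{range}
\Gamma_t\le4\max_{s\le t}|M_s|+O(1).
\end{equation}
By Azuma's inequality and the Borel--Cantelli lemma, $\Gamma_t$ and $b_t$ are almost surely $O(\sqrt{t\log t})$. Every calm round has $|A|=1$, which proves the first assertion of (b).

Extreme reserves are at most $D+\Gamma_t$. Cautious reserves are at most $D+b_t$, because a cautious agent loses every calm round. All reserves are thus $o(t)$. In a calm round, the total reserves of the groups $+$, cautious and $-$ change by
$$-k\sigma-\mathbf 1\{N_+=k+1\},\qquad-\mathbf 1\{N_m=1\},\qquad k\sigma-\mathbf 1\{N_-=k+1\}.$$
Each draw adds $D$ to one of these totals. Sum over time and use $S_t=o(t)$ and $b_t=o(t)$. The number of rounds with each of the three compositions is then $D$ times the number of draws of the corresponding type, up to $o(t)$. The three numbers add up to $t+o(t)$, so there are $t/D+o(t)$ draws. By the strong law, a third of the draws give each type. This proves (b).

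Treat each round and the draws that follow it as two steps of $M$. A calm round has conditional variance $\mathbf 1\{N_m=1\}$, and each draw has variance $2D^2/3$. By (b), the conditional variances almost surely add up to
$$\frac t3+\frac{2D^2}3\,\frac tD+o(t)=\kappa t+o(t).$$
A martingale with bounded increments and this property is almost surely unbounded, and $M_{\lfloor T\tau\rfloor}/\sqrt{\kappa T}$ converges in law to standard Brownian motion \cite{hall}.

By (\ref{range}), $\Gamma_T/\sqrt T$ is tight, so $\max_{t\le T}|\epsilon_t|/\sqrt T\to0$ in probability. Equations (\ref{gaps}) and (\ref{main}) and the continuity of $f\mapsto x$ now give the convergence in (c).

Since $W$ is not identically zero, $\overline X(1)>\underline X(1)$. If $X(1)=\overline X(1)$, then $\underline X$ is constant near time $1$, and (\ref{sup}) gives $W(s)\le W(1)$ for all $s<1$ close to $1$. This event has probability zero. The same argument applies to the other gap, which completes (c).

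Finally, $M$ is unbounded, so (\ref{main}) forces $\Gamma_t\to\infty$. By (\ref{gaps}), $\Delta_+(t)+\Delta_-(t)=\Gamma_t+\epsilon_t\to\infty$, and the largest wealth tends to infinity. A reachable state with positive stationary probability would be recurrent, so the game would visit it infinitely often with positive probability. This is impossible, and (a) follows. \done

\section{Conclusion}

We have shown that the fair three-group EMG with uniform switching has no steady state for any odd $N\ge3$ and any threshold. The gaps grow like $\sqrt t$ and are described by a doubly perturbed Brownian motion. As they open, the intermittency found in Ref.~\cite{chen3} becomes extreme: bursts occupy a vanishing fraction of the time, and between bursts a single agent does all the switching. The time average of $A^2$ tends to its smallest possible value, $1$, without imitation or any tuning of parameters.

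These results concern $R=1$ and the long-time limit at fixed $N$ and $d$. They do not conflict with the analysis of $R<1$ in Ref.~\cite{chen3}. We have not estimated how the time needed to reach this regime depends on $N$, and we know $\theta$ only through the mean values of one cycle. The proof of the outward drift uses the equal probabilities of the three draws, so other switching rules remain open.

\end{document}
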